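# Width Thresholds for Dimension Independent Communication in Nonconvex Distributed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterized linear models can be trained across several machines with a number of bits that is almost independent of the number of parameters. We ask whether this extends to nonconvex models, and how much overparameterization it takes. We consider $K$ agents with shared randomness and unrestricted local computation. A base model is assumed to have loss at most $\epsilon$ with probability at least $e^{-L}$ at a Gaussian initialization. The agents must output a linear combination of $R$ copies of it with loss at most $2\epsilon$. We show that the worst-case communication drops from exponential to polynomial in $L$ as $R$ crosses a threshold.

For arbitrary models with square-integrable outputs and squared loss on $N$ samples, the threshold is exactly $R=N$, the lower bound using $N$ agents. For models of fixed polynomial degree $d$ in the parameters, with losses convex in the outputs, $O(L^{d-1})$ copies and $\tilde O((L^{d+1}+K)(L^d+K))$ bits suffice. This holds whatever the number of parameters, the number of samples and the conditioning. For $d\ge2$, two agents can need $2^{\Omega(L/\log L)}$ bits when $R$ is below order $(L/\log L)^{\lfloor d/2\rfloor}$. At $d=2$ the two widths agree up to a logarithm.

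## 1 Introduction

Most distributed training methods exchange parameters or gradients, so their cost grows with the model. Song et al. [2022] observed that this growth is avoidable when the goal is near-zero training loss. For well-conditioned linear regression with $N$ samples and $D\gg N$ parameters, they use a shared random sketch and about $N\log D\log(1/\epsilon)$ bits per agent.

The nonconvex case is much less complete. Their neural network result needs a pyramidal architecture and a special initialization. It compresses one layer, and it still pays for every parameter of the later layers. For their general class of nonlinear least squares problems they give no algorithm. Overparameterization enters their work as an assumption, and it is not known whether it is the *reason* that communication can be small. This leads to our question.

> **(Q)** Suppose a nonconvex model can fit the data. How much wider must it be made before distributed agents can train it with few bits, independently of the number of parameters?

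To say what "few" means, we use the probability $e^{-L}$ that a random initialization already fits the data. An agent holding all the data could name a solution with $O(L)$ bits, by pointing to one of $O(e^L)$ shared random initializations. Agents holding parts of the data could test these candidates one at a time, with exponentially many bits. We determine when they can do essentially better.

**Related Works.** The bit complexity of convex optimization goes back to Tsitsiklis and Luo [1987]. The bounds of Vempala et al. [2020], Korhonen and Alistarh [2021] and Ghadiri et al. [2024] grow with $D$. Sketching methods replace $D$ by a trace or an intrinsic dimension of the Hessian [Yue et al., 2023, Shrivastava et al., 2024]. They assume smoothness, and for nonconvex losses they give stationarity or need a further landscape condition. We make no such assumption.

The quantity $L$ is used to explain generalization by Valle-Pérez et al. [2019] and Buzaglo et al. [2024]. Training in a random subspace was proposed by Li et al. [2018], and Larsen et al. [2022] related its success to Gordon's escape theorem.

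Extra width is known to help *computation*. Examples are the linearization of polynomial networks [Livni et al., 2014] and low-rank factorization [Burer and Monteiro, 2003]. Kane et al. [2019] separate proper from improper learning when the unit of communication is a training example. To our knowledge, the width thresholds below are new.

**Contributions.** In the model of Section 2, we prove the following.

**(i)** For squared loss and any architecture with square-integrable outputs, $N$ copies can be trained with a number of bits polynomial in $N$, $L$ and the logarithm of the relative accuracy. With $N-1$ copies, $N$ agents can need $\Omega(e^L/N)-N$ bits.

**(ii)** For models of fixed degree $d$ and convex losses, $O(L^{d-1})$ copies can be trained with $\mathrm{poly}(K,L)$ bits. All layers are trained, and the cost depends on neither $D$ nor $N$. At any width, $L^{d-o(1)}$ bits can be necessary.

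**(iii)** For $d\ge 2$ and fewer than order $(L/\log L)^{\lfloor d/2\rfloor}$ copies, the cost can be $2^{\Omega(L/\log L)}$. Widening below this point is thus no better than testing random initializations, up to a logarithm in the exponent. This locates the threshold within a logarithm for $d=2$. It does so for every even degree in the case of networks ending in a squaring layer, if width is measured at that layer.

## 2 The System Model

Agent $k\in[K]$ privately holds a map $G_k:\mathbb R^D\to\mathbb R^{N_k}$, which gives the outputs of the *base model* on its data, and a loss $\ell_k$. The objective is
$$f(\theta)=\sum_{k=1}^K\ell_k(G_k(\theta)).$$
Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$. Initialization scales are absorbed into $G_k$.

**Assumption 1.** Each $\ell_k:\mathbb R^{N_k}\to[0,\infty)$ is convex.

**Assumption 2.** For public $\epsilon>0$ and $L\ge2$, we have $\gamma\{\theta:f(\theta)\le\epsilon\}\ge e^{-L}$.

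Assumption 2 does not force $L$ to grow with $D$. If a distribution $Q$ gives mass at least $1/2$ to $\{f\le\epsilon\}$, the data processing inequality allows $L=2\,\mathrm{KL}(Q\|\gamma)+2$.

For example, take a neuron $\psi(s\langle\theta,x\rangle)$ on $N$ unit inputs, with $s=\alpha/\sqrt{2\log(4N)}$, and a teacher $w^*$ with $\|w^*\|\le1$. Under $Q=\mathcal N(w^*/s,I)$, all pre-activations are within $\alpha$ of the teacher's with probability at least $1/2$. So this accuracy is reached with $L=O(1+\alpha^{-2}\log (4N))$.

**Definition 1** (Widening). *An $R$-fold widening is a list $\Theta=(a_j,\theta_j)_{j\le R}$ with $a_j\in\mathbb R$ and $\theta_j\in\mathbb R^D$. Its loss is*
$$f(\Theta)=\sum_k\ell_k\Big(\sum_{j\le R}a_jG_k(\theta_j)\Big).$$

A widening runs $R$ copies of the hidden layers in parallel. If the base model is one neuron, it is a two-layer network of width $R$.

**Definition 2** (Problem classes). *Both classes require Assumptions 1 and 2.*

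- *In $\mathcal C_{\rm poly}(d)$, every coordinate of every $G_k$ is a polynomial of degree at most $d$ in $\theta$.*
- *In $\mathcal C_{\rm ls}(N,\Gamma)$, the $G_k$ are arbitrary Borel maps and $\ell_k(y)=\frac12\|y-b_k\|^2$. Moreover $\sum_kN_k=N$ and $\sum_k\mathbb E_\gamma\|G_k\|^2\le\Gamma^2$, where $\Gamma^2\ge\epsilon$.*

The first class includes matrix factorization, deep linear networks and networks with polynomial activations, of any widths. The second includes ReLU networks.

The parties share an unlimited random source that is independent of the data, and local computation is free. The coordinator relays every message to all agents. We count each message once, so the total is the number of bits carried by each link. On a connected graph, the same bound holds for each edge of a spanning tree.

**Definition 3** (Communication complexity). *$\mathsf M_R(\mathcal C)$ is the least worst-case number of bits of a protocol in which, for every problem in $\mathcal C$, the coordinator outputs an $R$-fold widening with $f(\Theta)\le2\epsilon$ with probability at least $2/3$.*

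Testing random initializations gives
$$\mathsf M_1=O(e^LK\log 2K).\tag{1}$$
For each of $\lceil3e^L\rceil$ shared samples, agent $k$ sends $\min\{\lceil K\ell_k/\epsilon\rceil,2K+1\}$. A sample is accepted if these numbers sum to at most $2K$.

The notation $O_d$ hides constants depending only on $d$. Unmarked logarithms are natural.

## 3 Communication Complexity Lower Bounds for Randomized Algorithms

The proofs for this section are in Appendices A and B. The first result says that moderate widening barely improves on (1).

**Theorem 3.1.** *Fix $d\ge2$ and let $h=\lfloor d/2\rfloor$. There is $c_d>0$ with the following property. For $K=2$, all large $L$, all $D\ge L$ and a suitable $\epsilon=L^{-O_d(1)}$,*
$$\mathsf M_R(\mathcal C_{\rm poly}(d))\ge 2^{c_dL/\log L}\qquad\text{whenever }R\le c_d(L/\log L)^h.$$
*The hard problems use one public model $G_1=G_2=vv^\top$, where $v(\theta)$ has degree $h$. Their losses have $2$-Lipschitz gradients and $\min f=0$. The bound holds even if the protocol may output any matrix of rank at most $R$.*

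For $d=2$ the model is $\theta\theta^\top$, that is, one neuron with quadratic activation. The hard losses have exponentially long descriptions. This is unavoidable, since the agents could otherwise send them.

The next result shows that the degree must appear in the exponent, however large $R$ is.

**Theorem 3.2.** *Fix $d\ge1$. For $K=2$, all large $L$, all $D\ge L$ and a suitable $\epsilon$, we have $\mathsf M_R(\mathcal C_{\rm poly}(d))=\Omega_d((L/\log L)^d)$ for every $R$. The hard problems are least squares problems.*

Without a bound on the degree, one copy per sample can be necessary.

**Theorem 3.3.** *Let $K=N\ge2$, $\Gamma^2=N$ and $\epsilon<1/4$. For a universal $c>0$ and every $R<N$,*
$$\mathsf M_R(\mathcal C_{\rm ls}(N,\Gamma))\ge c\,e^L/N-N .$$

## 4 Algorithms Achieving Polynomial Communication above the Threshold

### 4.1 Communication Complexity Upper Bounds for $\mathcal C_{\rm poly}$

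Like Song et al. [2022], we start from one shared Gaussian matrix $B\in\mathbb R^{D\times H}$. The solution set is now nonconvex and may have many components, so we need a sketching guarantee for arbitrary sets. Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb S^{H-1}$.

**Lemma 4.1.** *Let $S\subseteq\mathbb R^D$ be Borel with $\gamma(S)\ge e^{-L}$, where $L\ge1$, and let $H\ge180L$. If $B$ has independent $\mathcal N(0,1)$ entries, then with probability at least $0.9$,*
$$\sigma\{z:Bz\in S\}\ge e^{-20L}.$$

Klartag and Regev [2011] prove a two-sided estimate of this kind for dimension of order $L^2$. Having $H=O(L)$ is what makes our thresholds match.

The problem in $z$ is still nonconvex, and we linearize it. Let $\mathcal P$ be the space of polynomials of degree at most $d$ on $\mathbb R^H$. Let $\delta_z\in\mathcal P^*$ be evaluation at $z$, and put
$$\mathcal K=\mathrm{conv}\{\delta_z:z\in\mathbb S^{H-1}\},\qquad r=\dim\mathcal K<\tbinom{H+d}{d}.$$
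For $\lambda\in\mathcal P^*$, let $G_k[\lambda]$ be the result of applying $\lambda$ to each coordinate of $z\mapsto G_k(Bz)$. This is linear in $\lambda$, and
$$G_k\Big[\sum_ja_j\delta_{z_j}\Big]=\sum_ja_jG_k(Bz_j).\tag{2}$$

---

**Algorithm 1** Training a Widened Polynomial Model

1. `Sketch:` Draw the shared matrix $B$, with $H=\lceil180L\rceil$.
2. `Lift:` Let $Q=\mathcal K\times\Delta$, where $\Delta=\{t\in\mathbb R_+^K:\sum_kt_k\le2\epsilon\}$. Agent $k$ forms the closed convex set $C_k=\{(\lambda,t):\ell_k(G_k[\lambda])\le t_k\}$.
3. `Search:` Find $(\lambda,t)\in Q\cap\bigcap_kC_k$ by quantized centroid cuts (Lemma C.2).
4. `Decompose:` Write $\lambda=\sum_{j\le R}a_j\delta_{z_j}$ (Lemma C.3), and return $(a_j,Bz_j)_{j\le R}$.

---

**Theorem 4.1.** *Fix $d\ge1$. On every problem in $\mathcal C_{\rm poly}(d)$, with probability at least $0.9$, Algorithm 1 returns an $R$-fold widening with $f(\Theta)\le2\epsilon$, where*
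$$R=(d+1)\tbinom{H+d-1}{d-1}=O_d(L^{d-1}).$$
*It communicates*
$$O_d\big((L^{d+1}+K)(L^d+K)\log(KL)\big)\quad\text{bits}.$$
*With $R=\binom{H+d}{d}$ instead, the weights $a_j$ can be chosen nonnegative with sum one.*

The proof is in Appendix C. The bound has no dependence on $D$ or $N$, not even a logarithmic one, and $\epsilon$ enters only through $L$. The coordinator needs to know the degree of the model but not its architecture.

**Corollary 4.1.** *Let $K=2$ and fix $h\ge1$.*

1. *For $\mathcal C_{\rm poly}(2)$, width $O(L)$ allows $\tilde O(L^5)$ bits, while width $cL/\log L$ can require $2^{\Omega(L/\log L)}$ bits.*
2. *Consider problems in $\mathcal C_{\rm poly}(2h)$ with a public model $vv^\top$, where $v$ has degree at most $h$. Allow outputs $\sum_{j\le R}u_ju_j^\top$, where each $u_j$ is a linear combination of values of $v$. Then $R=O_h(L^h)$ allows $\tilde O_h(L^{4h+1})$ bits, while $R\le c_h(L/\log L)^h$ can require $2^{\Omega_h(L/\log L)}$ bits.*

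*Proof.* Both lower bounds are Theorem 3.1, and the first upper bound is Theorem 4.1. For the second, $\lambda\in\mathcal K$ makes $G[\lambda]$ positive semidefinite. Its range lies in the span of the vectors $v(Bz)$, which has dimension at most $\binom{H+h}{h}$. Now diagonalize $G[\lambda]$. ∎

In the second statement, $R$ is the width of a final hidden layer with squaring activation.

### 4.2 Communication Complexity Upper Bounds for $\mathcal C_{\rm ls}$

For a general architecture we first find a very wide solution, and then prune it. The first step is a Gaussian sketch. The second is the Carathéodory recombination scheme of Litterer and Lyons [2012] and Maalouf et al. [2019], run on rounded data.

**Theorem 4.2.** *For every $K\le N$ and every $D$,*
$$\mathsf M_N(\mathcal C_{\rm ls}(N,\Gamma))=O\big(N^2L\,(L+\log(N\Gamma^2/\epsilon))\big).$$

The proof is in Appendix D. It does not use that the initialization is Gaussian. Together with Theorem 3.3, the theorem shows that the single step from $N-1$ to $N$ copies can reduce communication exponentially.

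**Limitations.** For $d\ge3$, the threshold in the number of copies is only placed between $(L/\log L)^{\lfloor d/2\rfloor}$ and $L^{d-1}$. The polynomial upper bounds are not shown to be tight, and for well-conditioned linear regression the algorithm of Song et al. [2022] is cheaper. We prove nothing about running time or test error.

## A The Proof of Theorem 3.1

All our lower bounds use the following results. In the reductions, a protocol is cut off at its bit budget, so it can also be run on inputs violating Assumption 2.

**Fact 1.** *Consider bounded-error protocols with shared randomness. Deciding whether two subsets of $[U]$ intersect needs $\Omega(U)$ bits [Kalyanasundaram and Schnitger, 1992]. Distinguishing $K$ pairwise disjoint subsets of $[U]$ from $K$ subsets with a common element needs $\Omega(U/K)$ broadcast bits [Gronemeier, 2009].*

For $\theta=(\theta^1,\dots,\theta^h)\in(\mathbb R^n)^h$, put
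$$v(\theta)=\theta^1\otimes\dots\otimes\theta^h,\qquad G(\theta)=v(\theta)v(\theta)^\top.$$
Any further parameters are ignored. Let $m=\lfloor n/2\rfloor$, with $n$ large in terms of $h$. The proof has three steps.

**Step 1:** We find $2^n$ vectors $v(\theta)$ whose small subsets all span a large volume.

**Step 2:** We deduce that disjoint families of the matrices $vv^\top$ have no low-rank matrix near both of their convex hulls.

**Step 3:** We reduce from set disjointness.

### A.1 Step 1

Write $\mathrm{vol}$ for the volume of the parallelepiped spanned by a list of vectors.

**Lemma A.1.** *If $s$ unit vectors lie within distance $\tau\le1/3$ of a subspace of dimension at most $s/2$, then their volume is at most $(3\tau)^{s/2}$.*

*Proof.* The volume is the product of the $s$ singular values of the matrix with these columns. Let $t=\lceil s/2\rceil$. By the Eckart–Young theorem, the squares of the $t$ smallest singular values sum to at most $\tau^2s$. The squares of the others sum to at most $s$. By the AM–GM inequality,
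$$\mathrm{vol}^2\le(2\tau^2)^t\Big(\frac s{s-t}\Big)^{s-t}\le(2e\tau^2)^t\le(3\tau)^s.\qquad∎$$

**Lemma A.2.** *There are $c=c(h)\in(0,1)$ and points $x_1,\dots,x_{2^n}\in(\mathbb S^{n-1})^h$ such that the vectors $v_i=v(x_i)$ satisfy*
$$\mathrm{vol}(v_i:i\in J)\ge c^{|J|}\qquad\text{whenever }|J|\le m^h/2.$$

*Proof.* The first part is a variant of the echelon tree argument of Anari et al. [2018]. Fix $\eta\le1/3$ and put $\beta=(3\eta)^{n/2}$. A uniform unit vector in $\mathbb R^n$ lies within $\eta$ of a fixed subspace of dimension at most $n/2$ with probability at most $\beta$ [Dasgupta and Gupta, 2003, Lemma 2.2].

We claim that every Borel set $\mathcal A\subseteq(\mathbb S^{n-1})^h$ of measure greater than $h\beta$ contains $m^h$ points with the following property: in some order, each of their tensors is at distance at least $\eta^h$ from the span of the earlier ones.

For $h=1$, choose the points greedily. For $h>1$, the first coordinates whose section of $\mathcal A$ has measure greater than $(h-1)\beta$ form a set of measure greater than $\beta$. Choose $y_1,\dots,y_m$ greedily in this set. By induction, choose tensors $w_{i,j}$ from the section of each $y_i$, and order the $y_i\otimes w_{i,j}$ lexicographically.

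Let $e$ be the normalized component of $y_i$ orthogonal to $y_1,\dots,y_{i-1}$. Let $e'$ be the normalized component of $w_{i,j}$ orthogonal to $w_{i,1},\dots,w_{i,j-1}$. Then $e\otimes e'$ is orthogonal to all earlier tensors, and its inner product with $y_i\otimes w_{i,j}$ is at least $\eta^h$. This proves the claim.

Let $E$ be a subspace with $\dim E\le m^h/2$, and take
$$\mathcal A=\{x:\mathrm{dist}(v(x),E)\le\eta^{2h}/4\}.$$
If $\mathcal A$ had measure greater than $h\beta$, the claim would give $s=m^h$ tensors of volume at least $\eta^{hs}$. Lemma A.1 bounds their volume by $(3/4)^{s/2}\eta^{hs}$, a contradiction.

Put $C_0=4\cdot9^h$ and $a=n/(8h)$. For uniform $x$, we have shown that
$$\mathbb P(\mathrm{dist}(v(x),E)\le\tau)\le h(C_0\tau)^{2a}\qquad\text{for all }\tau>0,$$
the case $C_0\tau>1$ being trivial. Integrating this tail bound gives $\mathbb E\,\mathrm{dist}(v(x),E)^{-a}\le(1+h)C_0^a$.

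Now choose the $x_i$ independently and uniformly. A volume is a product of successive distances to spans. Hence, for $|J|\le m^h/2$,
$$\mathbb E\,\mathrm{vol}(v_i:i\in J)^{-a}\le\big((1+h)C_0^a\big)^{|J|}.$$
Take $c=8^{-8h}/C_0$. By Markov's inequality, $J$ violates the lemma with probability at most $((1+h)8^{-n})^{|J|}$. There are at most $2^{ns}$ sets of size $s$, and $\sum_{s\ge1}((1+h)4^{-n})^s<1$ for large $n$. ∎

### A.2 Step 2

For nonnegative weights $p$, write $T_p=\sum_ip_iv_iv_i^\top$. Let $\mathcal T_A=\mathrm{conv}\{v_iv_i^\top:i\in A\}$, and let $\|\cdot\|_*$ be the nuclear norm.

**Lemma A.3.** *Let $R_0=\lfloor m^h/4\rfloor$. There is $\delta=n^{-O_h(1)}$ such that, for disjoint $A,A'\subseteq[2^n]$, no matrix of rank at most $R_0$ is within nuclear distance $\delta$ of both $\mathcal T_A$ and $\mathcal T_{A'}$.*

*Proof.* Set
$$\tau=c^2/4,\qquad \Lambda=2/c^2,\qquad j_0=\lceil(h+1)\log_2n\rceil,\qquad\delta=\tau^2\Lambda^{-j_0}/16 .$$
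Suppose that $T$ has rank at most $R_0$ and lies within $\delta$ of $T_p$ and of $T_q$. Here $p$ and $q$ are probability vectors on $A$ and $A'$.

*The weights are nearly sparse.* Let $E$ be the column space of $T$, and let $J=\{i:\mathrm{dist}(v_i,E)\le\tau\}$. Then $|J|<2R_0$, since otherwise Lemmas A.1 and A.2 would give $c^{2R_0}\le(3c^2/4)^{R_0}$.

Let $\Pi$ be the projection onto $E^\perp$. Since $\Pi T=0$,
$$\sum_ip_i\,\mathrm{dist}(v_i,E)^2=\mathrm{tr}\,\Pi(T_p-T)\le\delta .$$
So $p$ has mass at most $\delta/\tau^2$ outside $J$, and the same holds for $q$. Let $p',q'$ be their restrictions to $J$. Then
$$\|T_{p'}-T_{q'}\|_*\le\delta':=4\delta/\tau^2=\Lambda^{-j_0}/4.\tag{3}$$

*A doubling inequality.* Let $w=p'+q'$ and $F(t)=\sum_{i\in J}\log(1+tw_i)$. For any nonnegative weights $u$ on $J$, expanding in principal minors gives
$$\det(I+tT_u)=\sum_{J'\subseteq J}\mathrm{vol}(v_i:i\in J')^2\prod_{i\in J'}tu_i .$$
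Each squared volume lies between $c^{2|J'|}$ and $1$. As $p'$ and $q'$ have disjoint supports, it follows that
$$\log\det(I+tT_w)\ge F(c^2t),$$
$$\log\det(I+2tT_{p'})+\log\det(I+2tT_{q'})\le F(2t).$$
On positive semidefinite matrices, $X\mapsto\log\det(I+tX)$ is $t$-Lipschitz in the nuclear norm. By (3), $T_w$ is within $\delta'$ of both $2T_{p'}$ and $2T_{q'}$. Hence $2F(c^2t)\le F(2t)+2t\delta'$. Equivalently,
$$F(\Lambda t)\ge2F(t)-\Lambda t\delta'\qquad\text{for all }t>0.$$

For $0\le j<j_0$ this gives $F(\Lambda^{j+1})-\frac14\ge2\big(F(\Lambda^j)-\frac14\big)$. Since $\sum_iw_i\ge1$, we have $F(1)\ge\log2$. Therefore
$$F(\Lambda^{j_0})\ge2^{j_0}/3\ge n^{h+1}/3.$$
But $w_i\le1$ and $|J|<2R_0$, so $F(\Lambda^{j_0})\le2R_0\log(1+\Lambda^{j_0})=O_h(n^h\log n)$. This is a contradiction for large $n$. ∎

### A.3 Step 3

Let the two agents hold nonempty sets $A_1,A_2\subseteq[2^n]$. Define
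$$\ell_k(T)=\mathrm{dist}_F(T,\mathcal T_{A_k})^2,\qquad\epsilon=\delta^2/(2n^h),$$
where the distance is in the Frobenius norm. These losses are convex and have $2$-Lipschitz gradients.

Suppose that $i\in A_1\cap A_2$, so that $f(x_i)=0$. On the cube of half-side $\rho\le1/n$ around $x_i$,
$$\|G(\theta)-G(x_i)\|_F=O_h(\rho\sqrt n).$$
Thus $f\le\epsilon$ on such a cube for some $\rho=n^{-O_h(1)}$. The one-dimensional Gaussian density exceeds $1/20$ on $[-2,2]$. So the cube has measure at least $(\rho/10)^{hn}=e^{-O_h(n\log n)}$. Assumption 2 therefore holds if $n=\lfloor c'L/\log L\rfloor$, for a small enough $c'=c'(h)$.

Suppose instead that $A_1\cap A_2=\emptyset$. A matrix with $\ell_k\le2\epsilon$ is within nuclear distance $n^{h/2}\sqrt{2\epsilon}=\delta$ of $\mathcal T_{A_k}$. By Lemma A.3, no matrix of rank at most $R_0$ satisfies this for both agents.

An $R$-fold widening outputs a matrix of rank at most $R$. Given a protocol with $R\le R_0$, the agents run it and then each announces whether its loss is at most $2\epsilon$. Both say yes with probability at least $2/3$ if the sets intersect, and never otherwise. By Fact 1, the protocol uses $\Omega(2^n)$ bits. Finally, $R_0=\Omega_h((L/\log L)^h)$. ∎

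## B The Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Let $G(\theta)=\theta^1\otimes\dots\otimes\theta^d$, with each $\theta^j\in\mathbb R^n$. For $A_k\subseteq[n]^d$, define
$$\ell_k(T)=\sum_{I\notin A_k}T_I^2+\Big(\sum_IT_I-1\Big)^2,\qquad\epsilon=\frac1{16n^d}.$$
If $(i_1,\dots,i_d)\in A_1\cap A_2$, then $f$ vanishes at the tuple of basis vectors $(e_{i_1},\dots,e_{i_d})$. It is at most $\epsilon$ on a cube of half-side $n^{-O_d(1)}$ around that point. As in Appendix A.3, Assumption 2 holds for $n=\lfloor c'L/\log L\rfloor$.

If the sets are disjoint, no tensor has total loss at most $2\epsilon$. Indeed, such a tensor would have $\|T\|_F^2\le2\epsilon$, and so $\sum_IT_I\le1/\sqrt8$. It would also have $\sum_IT_I\ge1-1/\sqrt8$, which is impossible.

After running the protocol, the agents send their losses rounded up to multiples of $\epsilon/4$ and capped at $3\epsilon$. The calculation above also rules out total loss $3\epsilon$, because $\sqrt{3/16}<1/2$. So they decide disjointness on $[n]^d$ by testing whether the two numbers sum to less than $3\epsilon$. Fact 1 gives $\Omega(n^d)$ bits. ∎

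*Proof of Theorem 3.3.* Split $\mathbb R^D$ into $U=\lfloor e^L\rfloor$ cells of equal Gaussian measure. Agent $k$ holds $A_k\subseteq[U]$ and has one sample, with $b_k=1$. Let $G_k$ be the indicator of the union of the cells in $A_k$.

If the sets have a common element, Assumption 2 holds. Every widening with loss at most $2\epsilon<1/2$ then gives all agents a nonzero output.

If the sets are pairwise disjoint, each copy contributes to at most one agent. With $R<N$ copies, some agent has output zero.

The agents distinguish the two cases with $N$ further bits, and Fact 1 completes the proof. ∎

## C The Proof of Theorem 4.1

We first prove Lemma 4.1. We then show that the lifted solution set has large volume, that a point in it can be found with few bits, and that this point has a short decomposition.

### C.1 Proof of Lemma 4.1

We reveal $B$ along a Brownian motion, in the spirit of stochastic localization [Eldan, 2013]. Let $(B_t)_{0\le t\le1}$ be a standard Brownian motion in $\mathbb R^{D\times H}$ with $B_1=B$. For $t<1$ and $g\sim\gamma$, put
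$$u_t(x)=\mathbb P(x+\sqrt{1-t}\,g\in S)\in(0,1].$$
This function is smooth, and its derivatives are bounded when $t$ stays away from $1$. For a unit vector $z$, the process $u_t(B_tz)$ is the martingale $\mathbb P(Bz\in S\mid B_s,\,s\le t)$.

Below, $u$ and $\nabla u$ are evaluated at $(t,B_tz)$. Define
$$Y_t=\int u^2\,d\sigma,\qquad W_t=\int u\,\nabla u\,z^\top d\sigma,\qquad I_t=\int\|\nabla u\|^2d\sigma .$$
By Itô's formula, $dY_t=2\langle W_t,dB_t\rangle+I_t\,dt$. So the nonnegative process $\Phi_t=-\log Y_t$ has drift
$$\frac{2\|W_t\|_F^2}{Y_t^2}-\frac{I_t}{Y_t}.\tag{4}$$

Applying the Cauchy–Schwarz inequality to each row of $W_t$ gives
$$\|W_t\|_F^2\le I_t\sup_{\|w\|=1}\int u^2\langle z,w\rangle^2d\sigma .$$
Split the last integral according to whether $|\langle z,w\rangle|\le1/2$. Since $u\le1$ and $\sigma\{|\langle z,w\rangle|>1/2\}\le2e^{-H/8}$,
$$\int u^2\langle z,w\rangle^2d\sigma\le\frac{Y_t}4+2e^{-H/8}.$$

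As long as $\Phi_t\le20L$, we have $Y_t\ge e^{-20L}\ge8e^{-H/8}$, because $H\ge180L$. Then $\|W_t\|_F^2\le I_tY_t/2$, and the drift (4) is nonpositive.

Thus $\Phi_t$, stopped on reaching $20L$, is a nonnegative local supermartingale, and hence a supermartingale. It starts at $-2\log\gamma(S)\le2L$. So it reaches $20L$ before time $1$ with probability at most $1/10$.

For each $z$, martingale convergence gives $u_t(B_tz)\to\mathbf 1_S(Bz)$ almost surely as $t\to1$. Hence $Y_t\to\sigma\{z:Bz\in S\}$ in $L^1$, and almost surely along a subsequence. The lemma follows. ∎

### C.2 Volume of the Lifted Solution Set

**Lemma C.1.** *Let $Z\subseteq\mathbb S^{H-1}$ be closed with $\sigma(Z)\ge p>0$. Put $\mathcal K_Z=\mathrm{conv}\{\delta_z:z\in Z\}$ and $\eta=(p/(4\pi dH))^{2d}$. Then*
$$\mathrm{vol}_r(\mathcal K_Z)\ge(\eta/4)^r\,\mathrm{vol}_r(\mathcal K).$$

*Proof.* We first prove a Remez-type inequality: for every $P\in\mathcal P$,
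$$\max_Z|P|\ge\eta\|P\|,\qquad\text{where }\|P\|=\max_{\mathbb S^{H-1}}|P|.\tag{5}$$

Assume $\|P\|>0$, and let $z_0$ attain the maximum. A uniform point of the sphere is $z_0\cos\varphi+w\sin\varphi$. Here $w\perp z_0$ is a uniform unit vector, and $\varphi\in[0,\pi]$ is independent of $w$ with density proportional to $\sin^{H-2}\varphi$. This density is at most $H/2$.

For fixed $w$, the polynomial $P$ is a trigonometric polynomial in $\varphi$ of degree at most $d$. Its modulus therefore has the form $\alpha\prod_j|e^{i\varphi}-\zeta_j|$, with at most $2d$ factors. Setting $\varphi=0$ shows that $\|P\|\le\alpha\prod_j(1+|\zeta_j|)$. Moreover,
$$|e^{i\varphi}-\zeta|\ge(1+|\zeta|)\,\Big|\sin\frac{\varphi-\arg\zeta}2\Big| .$$
So $|P|\ge(\omega/\pi)^{2d}\|P\|$ unless $\varphi$ is within circular distance $\omega$ of some $\arg\zeta_j$. That event has probability at most $2dH\omega$. For $\omega=p/(4dH)$ this is less than $\sigma(Z)$, which proves (5).

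Apply (5) to $P$ minus the midpoint of its range on $Z$. This shows that the oscillation of $P$ on $Z$ is at least $\eta$ times its oscillation on the sphere. These oscillations are the widths of $\mathcal K_Z$ and $\mathcal K$ in direction $P$. Hence
$$\mathcal K_Z-\mathcal K_Z\supseteq\eta(\mathcal K-\mathcal K).$$
The inequality of Rogers and Shephard [1957] gives $\mathrm{vol}_r(\mathcal K_Z-\mathcal K_Z)\le4^r\,\mathrm{vol}_r(\mathcal K_Z)$, and the lemma follows. ∎

### C.3 Search and Decomposition

The next lemma is the center of gravity method with quantized cuts, as used by Tsitsiklis and Luo [1987].

**Lemma C.2.** *Let $Q\subset\mathbb R^n$ be a public convex body, and let agent $k$ hold a closed convex set $C_k$. Suppose that $C=Q\cap\bigcap_kC_k$ has volume at least $e^{-\Lambda}\mathrm{vol}(Q)$, where $\Lambda\ge1$. Then a point of $C$ can be found with $O(\Lambda(K+n\log2n))$ bits.*

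*Proof.* Maintain a public convex body $Q'$ with $C\subseteq Q'\subseteq Q$. Choose coordinates in which its uniform distribution has mean $0$ and covariance $I$. We use three standard facts.

- $Q'$ lies in the ball of radius $n+1$ [Kannan et al., 1995].
- Every halfspace through $0$ contains at least a fraction $1/e$ of $Q'$ (Grünbaum's inequality).
- Every one-dimensional marginal has density at most $1$ [Lovász and Vempala, 2007, Lemma 5.5].

Each agent announces whether $0\in C_k$. If all say yes, output this point. Otherwise, the first objecting agent takes a unit vector $u$ with $\langle u,x\rangle\ge0$ on $C_k$. It sends a unit vector $\tilde u$ from a public net, with $\|\tilde u-u\|\le1/(20(n+1))$. This takes $O(n\log2n)$ bits.

Replace $Q'$ by $Q'\cap\{\langle\tilde u,x\rangle\ge-1/20\}$, which still contains $C$. The cut removes at least a fraction $1/e-1/20>0.3$ of the volume. So there are at most $3\Lambda$ cuts. ∎

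Bounds of the order given in the next lemma are known for sums of powers [Białynicki-Birula and Schinzel, 2008]. We include a short proof.

**Lemma C.3.** *Every $\lambda\in\mathcal P^*$ is a linear combination of at most $(d+1)\binom{H+d-1}{d-1}$ evaluations at points of $\mathbb R^H$.*

*Proof.* Choose $\binom{H+d-1}{d-1}$ points $z_j$ on which no nonzero polynomial of degree at most $d-1$ vanishes. Suppose that $P\in\mathcal P$ and $\nabla P$ vanish at all the $z_j$. Then $\nabla P\equiv0$, and so $P=0$.

The values and partial derivatives at the $z_j$ therefore span $\mathcal P^*$. So we may write
$$\lambda(P)=\sum_j\big(\alpha_jP(z_j)+\langle y_j,\nabla P(z_j)\rangle\big).$$
The $j$-th term is a linear functional of the univariate polynomial $s\mapsto P(z_j+sy_j)$, which has degree at most $d$. It is thus a linear combination of the values at $s=0,\dots,d$. ∎

### C.4 Completing the Proof

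By Assumption 2 and Lemma 4.1, with probability at least $0.9$ the closed set
$$Z=\{z\in\mathbb S^{H-1}:f(Bz)\le\epsilon\}$$
has $\sigma(Z)\ge e^{-20L}$. Assume that this occurs.

By (2) and convexity, every $\lambda\in\mathcal K_Z$ satisfies $\sum_k\ell_k(G_k[\lambda])\le\epsilon$. For such $\lambda$, the set of $t\in\Delta$ with $(\lambda,t)\in\bigcap_kC_k$ contains a translate of $\Delta/2$.

By Lemma C.1, the set $Q\cap\bigcap_kC_k$ therefore occupies at least a fraction $(\eta/4)^r2^{-K}$ of $Q$. Here $r=O_d(L^d)$ and $\log(4/\eta)=O_d(L)$. Apply Lemma C.2 with $n=r+K$ and $\Lambda=O_d(L^{d+1}+K)$, stopping at its bit budget in all cases. This gives the stated communication bound.

The point found satisfies $\sum_k\ell_k(G_k[\lambda])\le\sum_kt_k\le2\epsilon$. By Lemma C.3 and (2), the returned widening has exactly this loss.

Finally, $\lambda\in\mathcal K$. By Carathéodory's theorem, it is also a convex combination of at most $r+1\le\binom{H+d}d$ evaluations. ∎

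## D The Proof of Theorem 4.2

Stack the $G_k$ into $G:\mathbb R^D\to\mathbb R^N$, and the $b_k$ into $b$. Draw $U=\lceil10e^L\rceil$ shared samples $\theta_i\sim\gamma$, and a shared standard Gaussian matrix $\Omega\in\mathbb R^{U\times25N}$. Let $A\in\mathbb R^{N\times U}$ have columns $G(\theta_i)$. Each agent knows its own rows of $A$ and $b$.

Let the columns of $V$ be an orthonormal basis of the row space of $A$. With probability at least $0.9$, all of the following hold.

1. Some $i^*$ has $\|Ae_{i^*}-b\|\le\sqrt{2\epsilon}$. This fails with probability at most $e^{-10}$.
2. $\|A\|_F^2\le20U\Gamma^2$ and $\|\Omega\|_F^2\le900NU$. By Markov's inequality, this fails with probability at most $1/20+1/36$.
3. The smallest singular value of $V^\top\Omega$ is at least $5\sqrt N-\sqrt N-3\ge1$. This fails with probability at most $e^{-9/2}$ [Davidson and Szarek, 2001].

Assume these events. Every vector in $\mathbb R^N$ sent below is rounded entrywise, to Euclidean error at most
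$$\rho=\sqrt\epsilon/(144U^2\sqrt N).$$

**Step 1: A wide solution.** By item 3, some $w$ with $\|w\|\le1$ satisfies $V^\top\Omega w=V^\top e_{i^*}$. For this $w$ we have $A\Omega w=Ae_{i^*}$.

The agents send $b$ and the columns of $A\Omega$. The coordinator minimizes the rounded residual over $\|w\|\le1$, and sets $a=\Omega w$. The agents can repeat this computation, so $a$ is known to all. It satisfies
$$\|Aa-b\|\le\sqrt{2\epsilon}+12\sqrt N\rho,\qquad\|a\|_1\le30U\sqrt N .$$

**Step 2: Pruning.** Suppose that $a$ has more than $N$ and at most $2^jN$ nonzero entries. Split its support into at most $2N$ nonempty groups, each of size at most $2^{j-1}$. Let $a_g$ be the restriction of $a$ to group $g$, and put $m_g=\|a_g\|_1$.

The agents send rounded versions $\tilde y_g$ of $y_g=Aa_g/m_g$. All parties then compute a basic optimal solution of the linear program
$$\min\sum_gm'_g\quad\text{subject to}\quad\sum_gm'_g\tilde y_g=\sum_gm_g\tilde y_g,\qquad m'\ge0 .$$
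This solution has at most $N$ nonzero entries, and $\sum_gm'_g\le\sum_gm_g$.

Replace $a$ by $\sum_g(m'_g/m_g)a_g$. Its support now has size at most $2^{j-1}N$, and $\|a\|_1$ has not increased. The vector $Aa$ has moved by at most $2\rho\sum_gm_g\le60U\sqrt N\rho$.

After at most $\lceil\log_2U\rceil\le U$ such rounds, $a$ has at most $N$ nonzero entries, and
$$\|Aa-b\|\le\sqrt{2\epsilon}+72U^2\sqrt N\rho<2\sqrt\epsilon .$$
The corresponding $N$-fold widening has loss at most $2\epsilon$.

**Communication.** There are $O(L)$ rounds, each carrying $O(N^2)$ numbers. By items 1 and 2, each number has size at most $\Gamma\,\mathrm{poly}(U,N)$; the agents clip to this range in all cases. Each is sent to precision $\sqrt\epsilon/\mathrm{poly}(U,N)$, and so takes $O(L+\log(N\Gamma^2/\epsilon))$ bits. ∎
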